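\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Sharp Consistency Threshold for the Stationary Points of Indefinite Kernel Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Indefinite kernel logistic regression (IKLR) is trained by a few steps of the concave-inexact-convex procedure (CCICP), whose output is viewed as a cheap substitute for a stationary point.
We ask how well an exact stationary point would predict.
Suppose that the kernel eigenvalues decay as $j^{-b}$ and that the log-odds satisfy a source condition of order $c\in(1,2]$, so that the classical rate for the excess logistic risk is $n^{-bc/(bc+1)}$.
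The answer changes discontinuously at $bc=b+3$.
If $bc\ge b+3$, some stationary point attains the slower rate $n^{-(bc-1)/(bc+1)}$, and this exponent cannot be improved.
If $bc<b+3$, there is a fixed problem on which, for all large $n$, every stationary point for every regularization parameter has excess risk above a positive constant.
In both regimes, any fixed number of CCICP steps with suitable parameters attains the classical rate.
Hence, in the worst case, the unfinished procedure is more accurate than every point to which it could converge.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} useful similarity measures are symmetric without being positive definite.
Such an indefinite kernel leads to a reproducing kernel Kre\u{\i}n space (RKKS), in which the usual regularizer can be negative.
Minimization is therefore replaced by the search for a stationary point, which is called stabilization \cite{Ong,Loosli,DaCosta}.
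Liu \emph{et al.} \cite{IKLR} introduced the logistic version of this model, IKLR, together with the solver CCICP.
Their algorithm performs twenty iterations of the concave-convex procedure \cite{Yuille} and solves each sub-problem approximately in order to save time.
It is natural to ask what would be gained by solving the model exactly.

Known learning rates for indefinite kernels fall into two groups, and both avoid stabilization.
The first group penalizes the coefficient vector, which gives a convex problem with optimal rates for the squared loss \cite{SunWu,GuoShi}.
The second group adds a constraint or uses a nonnegative regularizer, so that a global minimizer exists \cite{Oglic,LiuRKKS}.
The authors of \cite{LiuRKKS}, the closest work to ours, name the non-uniqueness of saddle points as the obstacle to analysing stabilization.
For positive definite kernels, the rate under the standard assumptions is $n^{-bc/(bc+1)}$.
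It is minimax optimal for least squares \cite{CDV} and is attained by kernel logistic regression \cite{Marteau}.

In this paper, we determine the worst-case accuracy of the \emph{best} stationary point of IKLR under the same assumptions.
Our contributions are the following (see Table~\ref{tab}).
\begin{enumerate}
\item We show that a fixed number of CCICP steps attains the classical rate (Theorem~\ref{thm:ccicp}). This serves as the benchmark.
\item For $bc\ge b+3$, we prove that the best stationary point has the rate $n^{-(bc-1)/(bc+1)}$, with a lower bound that matches up to logarithms (Theorems~\ref{thm:upper} and \ref{thm:lower}).
\item For $bc<b+3$, we construct a problem on which all stationary points are inconsistent, even if an oracle chooses both the point and the regularization parameter (Theorem~\ref{thm:lower}). This is the main result. The failure comes from the curvature of the sigmoid function, which can remove every solution near the target.
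\end{enumerate}

\begin{table}[h]
\centering
\caption{Worst-case excess logistic risk, up to logarithmic factors.}\label{tab}
\begin{tabular}{lcc}
\toprule
 & $bc\ge b+3$ & $bc<b+3$\\
\midrule
CCICP, fixed number of steps (upper bound) & $n^{-bc/(bc+1)}$ & $n^{-bc/(bc+1)}$\\
Best stationary point over all $\lambda>0$ & $n^{-(bc-1)/(bc+1)}$ & bounded away from zero\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:review} recalls IKLR and CCICP, and Section~\ref{sec:model} sets up the statistical model.
The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.
Section~\ref{sec:conc} concludes.

\section{Review: Indefinite Kernel Logistic Regression}
\label{sec:review}
Let $(x_i,y_i)_{i=1}^n$ be the training data, with labels coded as $y_i\in\{0,1\}$, and let $P_n$ denote the sample average.
For a symmetric kernel $\cK$, put $\bm K=[\cK(x_i,x_j)]$, $f_{\bm\alpha}=\sum_i\alpha_i\cK(x_i,\cdot)$ and $\sigma(t)=1/(1+e^{-t})$.
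The IKLR objective \cite{IKLR} and its gradient are
\begin{equation}\label{eq:F}
F_\lambda(\bm\alpha)=P_n\big[\ln(1+e^{f_{\bm\alpha}})-yf_{\bm\alpha}\big]+\frac\lambda2\bm\alpha^\top\bm K\bm\alpha,
\qquad
\nabla F_\lambda(\bm\alpha)=\bm K\Big(\frac{\sigma(\bm K\bm\alpha)-\bm y}{n}+\lambda\bm\alpha\Big).
\end{equation}
The loss grows at most linearly, so $F_\lambda$ is unbounded below whenever $\bm K$ has a negative eigenvalue.
Stationary points always exist, by Brouwer's theorem applied to $\bm\alpha\mapsto(\bm y-\sigma(\bm K\bm\alpha))/(n\lambda)$.

Write $\bm K=\bm K_+-\bm K_-$, where $\bm K_\pm$ are the positive and negative spectral parts of $\bm K$, each increased by $\tau\bm I$.
CCICP approximately minimizes the convex functions
\[
\cF_k(\bm\alpha)=P_n\big[\ln(1+e^{f_{\bm\alpha}})-yf_{\bm\alpha}\big]+\frac\lambda2\bm\alpha^\top\bm K_+\bm\alpha-\lambda\bm\alpha_k^\top\bm K_-\bm\alpha .
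\]
We measure inexactness by the optimality gap, as in \cite{Nitanda}: $\bm\alpha_{k+1}$ is any point with
\begin{equation}\label{eq:inexact}
\cF_k(\bm\alpha_{k+1})\le\min\cF_k+\epsilon .
\end{equation}
None of our results assumes that this iteration converges.

\section{Statistical Model}
\label{sec:model}
The data are i.i.d.\ from a law $P$ with $P(y=1\mid x)=\sigma(f^*(x))$, and $P[\cdot]$ denotes expectation.
We use the assumptions of \cite{CDV}, with the signs of the eigenvalues left free.

\begin{definition}\label{def}
Let $b>1$ and $1<c\le2$. A problem $(\cK,P)$ belongs to $\mathcal P(b,c)$ if $\cK(x,x')=\sum_j\mu_j\phi_j(x)\phi_j(x')$, where the $\phi_j$ are orthonormal in $L^2(P)$, the $\mu_j$ are nonzero, and
\[
\sup_x\sum_j|\mu_j|\phi_j(x)^2\le1,\qquad |\mu_j|=O(j^{-b}),\qquad f^*=\sum_j|\mu_j|^{c/2}g_j\phi_j\ \text{ for some } g\in\ell^2 .
\]
\end{definition}

Let $\cE(f)$ be the expected logistic loss of $f$ minus that of $f^*$. The quantity we study is
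\[
\cE_n^*=\inf\{\cE(f_{\bm\alpha}):\ \lambda>0,\ \nabla F_\lambda(\bm\alpha)=0\}.
\]
The constants in $\lesssim$ and $\asymp$ may depend on the problem and on a confidence level $\delta$. For operators, these symbols refer to the semidefinite order.
Since $f^*$ is bounded, Taylor's formula and convexity give, for every input,
\begin{equation}\label{eq:risk}
\min\{(f-f^*)^2,|f-f^*|\}\ \lesssim\ \text{conditional excess loss of } f\ \le\ \tfrac18(f-f^*)^2 .
\end{equation}

On $\ell^2$, define $\Phi=(|\mu_j|^{1/2}\phi_j)_j$, $J=\operatorname{diag}(\operatorname{sign}\mu_j)$ and $f_\theta=\langle\theta,\Phi\rangle$, so that $\cK(x,x')=\langle\Phi(x),J\Phi(x')\rangle$. Put
\[
\Sigma=P[\Phi\otimes\Phi],\qquad H=P[\sigma'(f^*)\Phi\otimes\Phi],\qquad \xi=P_n[(\sigma(f^*)-y)\Phi],
\]
and let $\hat\Sigma$ and $\hat H$ be the empirical versions of $\Sigma$ and $H$.
Then $J$ commutes with $\Sigma$, we have $H\asymp\Sigma$, and $f^*=f_{\theta^*}$ with $\theta^*=\Sigma^{(c-1)/2}g$.
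For $\gamma\in(0,1]$, write
\[
d=\gamma^{-1/b},\qquad\Sigma_\gamma=\Sigma+\gamma I,\qquad\|u\|_\gamma=\|\Sigma_\gamma^{1/2}u\|,\qquad\|v\|_*=\|\Sigma_\gamma^{-1/2}v\| .
\]
Thus $\|f_u\|_\infty\le\gamma^{-1/2}\|u\|_\gamma$ and $\cE(f_{\theta^*+u})\le\|u\|_\gamma^2$.

\begin{lemma}\label{lem:conc}
We have $\E\|\xi\|_*^2\lesssim d/n$. With probability at least $1-\delta$, we have $\|\xi\|_*^2\lesssim d/n$, and the operators $\hat\Sigma-\Sigma$ and $\hat H-H$ have norm $\lesssim(d^{b+1}/n)^{1/2}$ from $\|\cdot\|_\gamma$ to $\|\cdot\|_*$.
\end{lemma}
\begin{proof}
We have $P\|\Phi\|_*^2=\sum_j|\mu_j|/(|\mu_j|+\gamma)\lesssim d$ and $\|\Phi\|_*^2\le1/\gamma=d^b$, so $P\|\Phi\|_*^4\lesssim d^{b+1}$.
Each of the three quantities is a centered i.i.d.\ average. Apply Markov's inequality to its squared norm, using the Hilbert--Schmidt norm for the operators.
\end{proof}

We only use $d\le n^{1/(bc+1)}$, for which $d^{b+1}/n\to0$. Hence, on the event of Lemma~\ref{lem:conc} and for large $n$,
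\begin{equation}\label{eq:equiv}
\tfrac12\Sigma_\gamma\preceq\hat\Sigma_\gamma:=\hat\Sigma+\gamma I\preceq2\Sigma_\gamma .
\end{equation}

\section{Learning Rates for IKLR}
\label{sec:upper}
\subsection{Analysis of CCICP}
The shift $\tau\bm I$ penalizes the coefficient vector in each sub-problem. The next theorem is therefore a logistic counterpart of the rates for coefficient regularization in \cite{GuoShi}.

\begin{theorem}\label{thm:ccicp}
Let $(\cK,P)\in\mathcal P(b,c)$ and $\gamma=n^{-b/(bc+1)}$. Run \eqref{eq:inexact} with $\bm\alpha_0=0$, $\tau=2n$, $\lambda=\gamma^2$ and $\epsilon\le\gamma^c$. For every fixed $k\ge1$ and $\delta>0$ and all large $n$, with probability at least $1-\delta$,
\[
\cE(f_{\bm\alpha_k})\lesssim n^{-bc/(bc+1)},
\]
where the constant may depend on $k$.
\end{theorem}
\begin{proof}
Work on the event of Lemma~\ref{lem:conc}, and put $\rho=\gamma^{c/2}=(d/n)^{1/2}$.
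Give $\mathbb R^n$ the inner product $\langle a,a'\rangle_n=a^\top a'/n$, and let $Z\theta=(f_\theta(x_i))_i$, so that $Z^*Z=\hat\Sigma$.
We use the variable $a=n\bm\alpha$. Then $f_{\bm\alpha}=f_{JZ^*a}$, and the last two terms of $\cF_k$ equal
\[
\tfrac12\gamma^2\langle a,B_+a\rangle_n-\gamma^2\langle B_-a_k,a\rangle_n,\qquad 2I\preceq B_\pm:=\bm K_\pm/n\preceq3I .
\]
Take $a^\circ=Z\hat\Sigma_\gamma^{-1}J\theta^*$ and $\theta^\circ=JZ^*a^\circ=\theta^*-\gamma J\hat\Sigma_\gamma^{-1}J\theta^*$.
Since $\gamma\|\theta^*\|_*\le\rho\|g\|$ and $J$ preserves both norms, Eq.~\eqref{eq:equiv} gives
\begin{equation}\label{eq:comp}
\|\theta^\circ-\theta^*\|_\gamma+\gamma\|a^\circ\|_n\lesssim\rho .
\end{equation}
For $v\in\mathbb R^n$, put $u=JZ^*v$ and $N(v)^2=\|Zu\|_n^2+\gamma^2\|v\|_n^2$.
We have $\gamma\|u\|^2=\gamma\langle v,ZJu\rangle_n\lesssim N(v)\|u\|_\gamma$.
Together with $\|u\|_\gamma^2\le2\|Zu\|_n^2+2\gamma\|u\|^2$, this yields $\|u\|_\gamma\lesssim N(v)$.

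Assume $\gamma\|a_k\|_n\le R_k\rho$, which holds for $k=0$ with $R_0=0$.
The derivative of the empirical loss at $\theta^\circ$ in the direction $u$ is
\[
\langle\xi,u\rangle+P_n[(\sigma(f_{\theta^\circ})-\sigma(f^*))f_u]=O(\rho N(v)).
\]
Fix $R$ and let $N(v)\le R\rho$. As $\gamma^{-1/2}\rho\to0$, we have $\|f_{\theta^\circ+u}-f^*\|_\infty\le1$ for large $n$. The curvature of the loss is then bounded below independently of $R$, and
\[
\cF_k(a^\circ+v)-\cF_k(a^\circ)\ge C^{-1}N(v)^2-C(1+R_k)\rho N(v).
\]
For $R$ large in terms of $R_k$, the right side exceeds $\rho^2\ge\epsilon$ when $N(v)=R\rho$.
Convexity and Eq.~\eqref{eq:inexact} imply $N(a_{k+1}-a^\circ)\le R\rho$.
By Eq.~\eqref{eq:comp}, this continues the induction and gives $\|JZ^*a_{k+1}-\theta^*\|_\gamma\lesssim\rho$.
\end{proof}

\subsection{Analysis of the Best Stationary Point}
Every solution of
\begin{equation}\label{eq:score}
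P_n[(\sigma(f_\theta)-y)\Phi]+\lambda J\theta=0
\end{equation}
gives a stationary point with $f_{\bm\alpha}=f_\theta$, namely $\alpha_i=(y_i-\sigma(f_\theta(x_i)))/(n\lambda)$.
The linearization $H+\lambda J$ can be singular for arbitrarily small $\lambda$.
We exclude the nearly singular values, a device familiar from small divisor problems \cite{CraigWayne}.

\begin{lemma}\label{lem:res}
For each $n$ and $\gamma$ there is a nonrandom $\lambda\in[\gamma,2\gamma]$ such that $R_\lambda=(H+\lambda J)^{-1}$ exists and
\[
\|R_\lambda v\|_\gamma\lesssim d\|v\|_*\ \text{ for all } v,\qquad
\E\|R_\lambda(\xi+\lambda J\theta^*)\|_\gamma^2\lesssim d^2/n+o(d^{1-bc})\quad(\gamma\to0).
\]
\end{lemma}
\begin{proof}
Let $T=H^{1/2}JH^{1/2}$. Since $JHJ\asymp J\Sigma J=\Sigma\asymp H$, we have $T^2\asymp H^2$.
Powers in $[0,1]$ are operator monotone, so $|T|^p\asymp H^p$ for $0\le p\le2$.
In particular, the eigenvalues $\nu_j$ of $T$ are nonzero and $|\nu_j|\lesssim j^{-b}$. Let $(\varphi_j)$ be a corresponding orthonormal eigenbasis.
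The map $|T|^{1/2}u\mapsto H^{1/2}u$ extends to a bounded invertible operator $V^*$.
Then $H^{1/2}=|T|^{1/2}V$ and $VJV^*=\operatorname{sign}T$. Inverting the last identity gives $J=V^*(\operatorname{sign}T)V$, so
\[
H+\lambda J=V^*(|T|+\lambda\operatorname{sign}T)V,\qquad \Sigma_\gamma\asymp V^*(|T|+\gamma I)V .
\]
With $p_j(v)=\langle(V^*)^{-1}v,\varphi_j\rangle^2/(|\nu_j|+\gamma)$, it follows that
\begin{equation}\label{eq:diag}
\|v\|_*^2\asymp\sum_jp_j(v),\qquad\|R_\lambda v\|_\gamma^2\asymp\sum_jr_j^2\,p_j(v),\qquad r_j=\frac{|\nu_j|+\gamma}{|\nu_j+\lambda|}.
\end{equation}
For $\lambda\in[\gamma,2\gamma]$ we have $r_j\le3$ outside the set $\mathcal I=\{j:\gamma/2\le-\nu_j\le4\gamma\}$, and $|\mathcal I|\le C_1d$.
Delete from $[\gamma,2\gamma]$ the points within $\gamma/(4C_1d)$ of some $-\nu_j$ with $j\in\mathcal I$.
The remaining set $\Lambda$ has length at least $\gamma/2$, and $r_j\lesssim d$ on it. This proves the first bound.
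Direct integration shows that the mean of $r_j^2$ over $\Lambda$ is only $O(d)$.

Next, $H^{1/2}\Sigma^{c-1}H^{1/2}\lesssim H^c\lesssim|T|^c$.
Douglas' lemma \cite{Douglas} states that $XX^*\lesssim YY^*$ implies $\operatorname{ran}X\subset\operatorname{ran}Y$.
Hence $H^{1/2}\theta^*=|T|^{c/2}g'$ for some $g'=\sum_jg'_j\varphi_j$, that is, $V\theta^*=|T|^{(c-1)/2}g'$.
Therefore $p_j(\lambda J\theta^*)\le4\gamma^c(g'_j)^2$.
By Eq.~\eqref{eq:diag}, the mean over $\Lambda$ of the expectation in the statement is at most a constant times
\[
d\,\E\|\xi\|_*^2+\gamma^c\Big(\|g'\|^2+d\sum_{j\in\mathcal I}(g_j')^2\Big).
\]
The last sum tends to zero with $\gamma$, and $\gamma^cd=d^{1-bc}$. Choose $\lambda\in\Lambda$ at which the expectation is at most its mean.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $(\cK,P)\in\mathcal P(b,c)$ with $bc\ge b+3$, and let $\delta>0$. For all large $n$, with probability at least $1-2\delta$,
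\[
\cE_n^*\lesssim n^{-(bc-1)/(bc+1)} .
\]
\end{theorem}
\begin{proof}
Take $d=\vartheta n^{1/(bc+1)}$ with a small constant $\vartheta$, and take $\lambda$ from Lemma~\ref{lem:res}. The constants below do not depend on $\vartheta$.
For large $n$, the term $o(d^{1-bc})$ is at most $d^2/n$.
So, with probability at least $1-2\delta$, the event of Lemma~\ref{lem:conc} holds and $\|R_\lambda(\xi+\lambda J\theta^*)\|_\gamma\le r/2$, where $r=Cd/\sqrt n$.
For $\theta=\theta^*+u$, Eq.~\eqref{eq:score} reads
\begin{equation}\label{eq:fix}
u=-R_\lambda\big(\xi+\lambda J\theta^*+Q(u)\big),\qquad Q(u)=P_n[(\sigma(f^*+f_u)-\sigma(f^*))\Phi]-Hu .
\end{equation}
Here $Q(0)=0$ and $Q'(u)=\hat H-H+P_n[(\sigma'(f^*+f_u)-\sigma'(f^*))\Phi\otimes\Phi]$.
On the ball $\|u\|_\gamma\le r$ we have $\|f_u\|_\infty\le d^{b/2}r$. By Eq.~\eqref{eq:equiv}, the Lipschitz constant of $R_\lambda Q$ on this ball is
\[
\lesssim d\big((d^{b+1}/n)^{1/2}+d^{b/2}r\big)\lesssim(d^{b+4}/n)^{1/2}\le\vartheta^{(b+4)/2},
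\]
where the last step uses $b+4\le bc+1$.
For small $\vartheta$ this constant is at most $1/2$. Then Eq.~\eqref{eq:fix} has a solution in the ball, and its excess risk is at most $r^2$.
\end{proof}

\section{Lower Bounds for All Stationary Points}
\label{sec:lower}
The condition $bc\ge b+3$ arose from a local contraction argument. We now show that it cannot be weakened, even though IKLR may have many stationary points.

The idea is as follows. Along a skewed eigenfunction with a negative eigenvalue, stationarity has the approximate form $2\Gamma t+\sigma''t^2+\eta=0$.
Here $t$ is the amplitude, $\Gamma$ measures the distance of $\lambda$ from a singular value, and $\eta$ comes from bias or noise.
There is no small solution when $\eta\gg\Gamma^2$, as in the Ambrosetti--Prodi problem \cite{AP}.
Near the threshold this affects only eigenfunctions with tiny support.
We therefore nest the supports so that, by Jensen's inequality, a failure on a small set forces a failure on a larger one, until a set of constant probability is reached.

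\subsection{Construction}
The input space is the disjoint union of $[0,3/4]$, with Lebesgue measure, and a set $\cC$ of probability $1/4$.
On $\cC$ there are countably many independent coordinates $z_q$, each equal to $2$ with probability $1/3$ and to $-1$ otherwise. We set $z_q=0$ outside $\cC$.

A \emph{node} $v$ is an interval $S_v\subset[0,1/2]$ of mass $m_v$. Let $A_v$ be its first third, and let $\psi_v$ equal $2$ on $A_v$, $-1$ on $S_v\setminus A_v$, and $0$ elsewhere.
The children of $v$ are disjoint subintervals of $A_v$, and nodes without a parent are disjoint. A \emph{leaf} is a node without children.
The functions $1$, $\psi_v$ and $z_q$ are orthogonal, and $P\psi_v^2=2m_v$.
Each feature listed below has a \emph{level} $\ell_v$, a \emph{frequency} $\omega_v\in[1/2,6]$ and a \emph{signal} $s_v$, which is zero unless specified. We set
\begin{equation}\label{eq:kernel}
\cK=1-\sum_va_v\,\psi_v\otimes\psi_v,\qquad a_v=\frac{2^{-\ell_v}}{2m_v\omega_v},\qquad f^*=-5-\sum_vs_v\psi_v .
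\end{equation}
Thus a node in this sum is an eigenfunction with eigenvalue $-2^{-\ell_v}/\omega_v$. Let $\ell_0$ be a large integer.

\subsubsection{Probe}
This is one parentless leaf with mass $1/4$, level $0$, frequency $1$ and signal $1/2$.

\subsubsection{Combs}
For each $\ell\ge\ell_0$ and each $M=2^i$ with $1\le i\le\ell/b$, a comb consists of $M$ parentless leaves of level $\ell$. They have mass $\ell^{-3}/M$, signal $2^{-c\ell/2}$ and frequencies $1+4j/M$, $1\le j\le M$.

The remaining two families are included only when $bc<b+3$. In that case we can fix $\kappa,\zeta>0$ with
\begin{equation}\label{eq:kappa}
(c-1)/3<\kappa-\zeta<\kappa+\zeta<\min\{1/b,1/2\}.
\end{equation}
In particular $\zeta<1/4$. We choose a constant $\Delta_*>0$ sufficiently small in terms of $\kappa$ and $\zeta$, and we choose $\ell_0$ afterwards.

\subsubsection{Trees}
For each $\ell\ge\ell_0$, choose $\bar k$ and $\Delta_0>\dots>\Delta_{\bar k}$ with
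\[
\Delta_{k+1}=\Delta_k^{1+\kappa},\qquad\Delta_{\bar k}=(\ell^22^{-\ell})^\kappa,\qquad\Delta_*^2\le\Delta_0\le\Delta_* .
\]
The tree of level $\ell$ has a root $o_\ell$ of mass $\ell^{-2}$. The root is a node, but it has no term of its own in Eq.~\eqref{eq:kernel}.
Its children have depth $0$ and mass $m_0=\Delta_0\ell^{-2}/15$, and there is one for each frequency $1+j\Delta_0\in[1,5]$.
A node $v$ of depth $k<\bar k$ has $\lfloor\Delta_k^{-\kappa-\zeta}\rfloor$ children of mass $m_{k+1}=\Delta_km_k$.
Their frequencies form an arithmetic progression with step $\Delta_{k+1}$ and center $\omega_v$, which extends at least $\Delta_k^{1-\zeta}/3$ to either side.
The leaves have signal $\Delta_{\bar k}^{2-2\zeta}$.
For small $\Delta_*$, all frequencies lie in $[1/2,6]$, and the children $u$ of a non-root node $v$ satisfy
\begin{equation}\label{eq:sparse}
\sum_um_u\le\Delta_*^{1/2}m_v,\qquad\sum_u\sqrt{m_u}\le\tfrac12\sqrt{m_v}.
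\end{equation}
Moreover, $m_k=m_0(\Delta_k/\Delta_0)^{1/\kappa}\asymp\ell^{-2}\Delta_k^{1/\kappa}$. So $m_{\bar k}\asymp2^{-\ell}$, and the number of nodes is $\lesssim(m_0/m_{\bar k})^{\kappa+\zeta}\lesssim2^{(\kappa+\zeta)\ell}$.

\subsubsection{Global features}
For each $q=(\ell,j)$ with $\ell\ge\ell_0$ and $0\le j\le4\ell^4$, we include $\psi_q=z_q+\ell^{-5}\psi_{o_\ell}$, with level $\ell$, frequency $1+j\ell^{-4}$ and $m_q=1/4$.

\begin{lemma}\label{lem:class}
After $\cK$ is divided by a constant, this problem belongs to $\mathcal P(b,c)$.
\end{lemma}
\begin{proof}
The global features of level $\ell$ are orthogonal to all other terms of Eq.~\eqref{eq:kernel} and to $f^*$. Their Gram matrix is $\frac12\bm I+2\ell^{-12}\bm1\bm1^\top$.
Diagonalizing on their span gives $4\ell^4+1$ negative eigenvalues of order $2^{-\ell}$.
Each level thus has $O(2^{\ell/b})$ eigenvalues of order $2^{-\ell}$, which proves $|\mu_j|=O(j^{-b})$.

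We have $\sum_j|\mu_j|\phi_j^2=1+\sum_va_v\psi_v^2$.
At a given input, the combs contribute $O(\ell^32^{\ell/b-\ell})$ for a single $\ell$, a branch of a tree contributes $O(2^{-\ell}\sum_k1/m_k)=O(1)$, and the global features contribute $O(\sum_\ell\ell^42^{-\ell})$. So the sum is bounded.

The source condition amounts to $\sum_v2^{c\ell_v}m_vs_v^2<\infty$.
At level $\ell$, the combs contribute at most $\ell^{-2}$ and the tree contributes $O(\ell^42^{(c-1-3\kappa+3\zeta)\ell})$. Both are summable, by Eq.~\eqref{eq:kappa}.
\end{proof}
Rescaling $\cK$ only rescales $\lambda$ and leaves $\cE_n^*$ unchanged, so we work with Eq.~\eqref{eq:kernel}.

\subsection{The Stationarity Equations}
In the rest of the paper, $C$, $c_0$, $c_1$ and $t_*$ denote positive absolute constants.
Let $\bm\alpha$ be stationary, and write $f=f_{\bm\alpha}=h+\sum_vt_v\psi_v$, where $h=\sum_i\alpha_i$ and $t_v=-a_v\sum_i\alpha_i\psi_v(x_i)$.
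Assume that some $x_i$ lies in $(1/2,3/4]$, so that $\bm K$ has a row of ones.
By Eq.~\eqref{eq:F}, the vector $\bm w=(\sigma(\bm K\bm\alpha)-\bm y)/n+\lambda\bm\alpha$ lies in the null space of $\bm K$.
Hence $\sum_iw_i=0$, and then $\bm w^\top\bm K\bm w=0$ forces $\sum_iw_i\psi_v(x_i)=0$ for every feature. This means
\begin{equation}\label{eq:stat}
G_v:=m_v^{-1}P_n[(\sigma(f)-y)\psi_v]=2\lambda2^{\ell_v}\omega_vt_v .
\end{equation}
For a root, we define $G_{o_\ell}$ by the same sample average and put $t_{o_\ell}=\ell^{-5}\sum_jt_{(\ell,j)}$.

For a node $v$, let $h_v=h+2\sum_ut_u$, where $u$ runs over its proper ancestors, and put
\[
D_v=\frac1{m_v}\int_{A_v}\big(\sigma(f)-\sigma(h_v+2t_v)\big),\qquad
\eta_v=-\frac{P[y\psi_v]}{m_v},\qquad
e_v=\frac{(P_n-P)[(\sigma(f)-y)\psi_v]}{m_v}.
\]
These terms describe the effects of the descendants, the signal and the sampling. Since $f=h_v-t_v$ on $S_v\setminus A_v$,
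\begin{equation}\label{eq:G}
G_v=\tfrac23\big[\sigma(h_v+2t_v)-\sigma(h_v-t_v)\big]+2D_v+\eta_v+e_v .
\end{equation}
For a leaf, $D_v=0$ and $\eta_v=\frac23[\sigma(-5+s_v)-\sigma(-5-2s_v)]\ge s_v/C$.
For any other node, the first-order terms of the signals integrate to zero, so $|\eta_v|\le C\Delta_{\bar k}^{4-4\zeta}\le C\Delta_{\bar k}^2$.

The first term in Eq.~\eqref{eq:G} is $2\sigma'(h_v)t_v+\sigma''(h_v)t_v^2+O(|t_v|^3)$, and $\sigma''>0$ on $[-6,-4]$.
For a non-root node, put
\[
\Gamma_v=\sigma'(h_v)-\lambda2^{\ell_v}\omega_v .
\]
Combine Eqs.~\eqref{eq:stat} and \eqref{eq:G} with $2|\Gamma_vt_v|\le c_0t_v^2+\Gamma_v^2/c_0$. For suitable $c_0$ and $t_*\le1/8$, we obtain
\begin{equation}\label{eq:fold}
c_0t_v^2+2D_v+\eta_v+e_v\le\Gamma_v^2/c_0\qquad\text{whenever } h_v\in[-6,-4]\text{ and }|t_v|\le t_* .
\end{equation}

The next lemma shows that descendants cannot cancel one another's effect, although $\sigma$ is not convex on the whole line. Let $\chi(t)=\min\{t^2,1\}$.

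\begin{lemma}\label{lem:jensen}
If $h':=h_v+2t_v\in[-6,-4]$, then $m_vD_v\ge c_1\sum_um_u\chi(t_u)$, where $u$ runs over the proper descendants of $v$.
\end{lemma}
\begin{proof}
Let $\Psi(a,t)=\frac13\sigma(a+2t)+\frac23\sigma(a-t)-\sigma(a)$. Telescoping over the tree gives $m_vD_v=\sum_um_u\Psi(h_u,t_u)$.

Let $a\in[-7,-3]$ and $t\ne0$. If $a+2t$ and $a-t$ are both negative, then $\Psi(a,t)>0$ by strict convexity.
Otherwise $\Psi(a,t)\ge1/6-\sigma(-3)>0$.
Also $\Psi(a,t)/t^2\to\sigma''(a)>0$ uniformly as $t\to0$.
By compactness, $\Psi(a,t)\ge2c_1\chi(t)$ for some $c_1\le1/2$.
Since $\Psi\ge-1$ everywhere, we have for all real $a$ and $t$
\[
\Psi(a,t)\ge2c_1\chi(t)-2\chi(a-h').
\]
Put $X=\sum_um_u\chi(h_u-h')$ and $Y=\sum_um_u\chi(t_u)$. The children of $v$ contribute nothing to $X$.
Any other $u$, with parent $p$, satisfies $\chi(h_u-h')\le2\chi(h_p-h')+8\chi(t_p)$.
By Eq.~\eqref{eq:sparse}, $X\le\Delta_*^{1/2}(2X+8Y)$, so $X\le16\Delta_*^{1/2}Y$.
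For small $\Delta_*$, this gives $m_vD_v\ge2c_1Y-2X\ge c_1Y$.
\end{proof}

\subsection{Sampling Estimates}
Put $L=\lceil\ln^2n\rceil$ and $\delta_v=(nm_v)^{-1/2}$. Call a node \emph{populated} if $nm_v\ge L$.
The \emph{atoms} of $v$ are the sets $S_u\setminus A_u$ and the sets $A_u$ with the children of $u$ removed, where $u$ is $v$ or a descendant of $v$.
Every $f_{\bm\alpha}$ is constant on atoms. The bounds on $e_v$ below hold simultaneously for all functions $f$ with this property.

\begin{lemma}\label{lem:event}
There are events $\Omega_n$ with $\sum_n\mathbb P(\Omega_n^c)<\infty$ on which some $x_i$ lies in $(1/2,3/4]$ and the following hold.
\begin{enumerate}
\item[(a)] Every populated node has $|e_v|\le L\delta_v$.
\item[(b)] Among any $L$ populated nodes that have consecutive frequencies in a comb, or among the children of one node, there is one with $e_v\ge\delta_v$.
\item[(c)] Let $\mathcal Q$ be the set of global features of level at most $3L^2$. For all $q\in\mathcal Q$ and all $\bar f=h+\sum_{q'\in\mathcal Q}t_{q'}z_{q'}$ with coefficients in $[-6,6]$, we have $|(P_n-P)[(\sigma(\bar f)-y)z_q]|\le n^{-1/3}$.
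\item[(d)] There is a comb of level $\asymp\ln n$ with $nm_v\asymp1$ in which the leaves containing exactly one sample point have total mass $\gtrsim\ln^{-3}n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The masses of all nodes have a finite sum, so there are $O(n)$ populated nodes.
Let $N_v=\sum_B|P_n(B)-P(B)|$, where $B$ runs over the atoms of $v$, and let $U_v=P_n[(\sigma(f^*)-y)\psi_v]$.
Then $|m_ve_v-U_v|\le2N_v$ for all $f$.
By Eq.~\eqref{eq:sparse},
\[
\E N_v\le\sum_B\sqrt{P(B)/n}\lesssim m_v\delta_v,\qquad\text{and also}\qquad\E|U_v|\le2m_v\delta_v .
\]

(a) We use Talagrand's inequality \cite{Bousquet}: for a separable class of functions with $|G|\le2$ and $PG^2\le4m$, the supremum $W$ of $|(P_n-P)G|$ is at most $C(\E W+\sqrt{mL/n}+L/n)$ with probability at least $1-e^{-L}$.
For a populated node it gives $\sup_f|e_v|\lesssim\sqrt L\,\delta_v$. Take a union bound.

(b) Let the sample size be Poisson with mean $n$, keeping the factor $1/n$ in $P_n$. The bound on $\E N_v$ still holds.
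So there is a constant $R$ such that, with probability at least $1/2$, we have $N_v\le Rm_v\delta_v$ and $S_v$ contains at least $nm_v/2$ points.
Given such inputs, $nU_v$ is a sum of at least $nm_v/2$ independent, bounded, centered variables whose variances are bounded below.
By the Berry--Esseen theorem, $nU_v\ge(2R+1)\sqrt{nm_v}$ with probability bounded below, and then $\inf_fe_v\ge\delta_v$.
These events are independent for disjoint nodes, so each of the $O(n)$ groups fails with probability $e^{-\Omega(L)}$.
Conditioning on the sample size being $n$ multiplies this by at most $e\sqrt n$.

(c) There are $O(L^{10})$ coefficients. Apply Hoeffding's inequality on a grid of mesh $1/n$, and use that $\sigma$ is Lipschitz. The failure probability is $\exp(O(L^{11})-\Omega(n^{1/3}))$.

(d) Take the largest $\ell$ with $\ell^{-3}2^{-\lfloor\ell/b\rfloor}\ge1/n$, and the comb with $M=2^{\lfloor\ell/b\rfloor}\asymp n/\ln^3n$.
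The number of its leaves with exactly one point has mean $\gtrsim M$, and moving one point changes this number by at most $2$.
By McDiarmid's inequality, it is at least half its mean except with probability $e^{-\Omega(M^2/n)}$.
\end{proof}

From now on the argument is deterministic. An \emph{accurate sequence} consists of sample sizes $n\to\infty$, samples in $\Omega_n$, parameters $\lambda>0$ and stationary points such that $\cE:=\cE(f)\to0$.

\begin{lemma}\label{lem:range}
Along an accurate sequence, $h\to-5$ and, for large $n$,
\[
2^{-L^2}\le\lambda\lesssim\sqrt{\cE}+L/\sqrt n .
\]
\end{lemma}
\begin{proof}
Eq.~\eqref{eq:risk} on $(1/2,3/4]$ gives $|h+5|\lesssim\sqrt\cE$.
On a parentless leaf, the two values of $f-f^*$ differ by $3(t_v+s_v)$. Summing over such leaves gives
\begin{equation}\label{eq:leafrisk}
\cE\gtrsim\sum_vm_v\min\{(t_v+s_v)^2,|t_v+s_v|\}.
\end{equation}
For the probe, this yields $|t_v+1/2|\lesssim\sqrt\cE$, and hence $|G_v|\lesssim\sqrt\cE+L/\sqrt n$ by Eq.~\eqref{eq:G} and Lemma~\ref{lem:event}(a).
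Since $G_v=2\lambda t_v$, the upper bound follows.

For a leaf with one sample point as in Lemma~\ref{lem:event}(d), the definition of $G_v$ gives $|G_v|\gtrsim e^{-2|t_v|}$, whereas Eq.~\eqref{eq:stat} gives $|G_v|\le\lambda n^{O(1)}|t_v|$.
If $\lambda<2^{-L^2}$, all these leaves have $|t_v|\gtrsim L^2$. Then $\cE\gtrsim\ln n$ by Eq.~\eqref{eq:leafrisk}, a contradiction.
\end{proof}

\subsection{The Threshold}
\begin{theorem}\label{thm:lower}
For every $b>1$ and $1<c\le2$ there is a problem in $\mathcal P(b,c)$, not depending on $n$, for which almost surely, for all large $n$,
\[
\cE_n^*\ge
\begin{cases}
n^{-(bc-1)/(bc+1)}(\ln n)^{-17}&\text{if } bc\ge b+3,\\[2pt]
\varepsilon_0&\text{if } bc<b+3,
\end{cases}
\]
where $\varepsilon_0>0$ is a nonrandom constant.
\end{theorem}
\begin{proof}
By the Borel--Cantelli lemma, it suffices to prove the bounds on $\Omega_n$ for large $n$.
If they fail, there is an accurate sequence, which in the first case also violates the stated bound.
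Along it, define $\ell$ and $\beta=\lambda2^\ell$ by $\sigma'(-5)/\beta\in[2,4)$.
Then $1/C\le\beta\le1$, and Lemma~\ref{lem:range} gives $\ell\to\infty$ and $\ell\le L^2$.

\medskip\noindent\emph{Case $bc\ge b+3$.}
Here $bc>4$, so $\cE\le n^{-1/2}$ and $2^\ell\gtrsim n^{1/4}$ by Lemma~\ref{lem:range}.
Take a comb of level $\ell$ with
\[
M\asymp\min\{2^{\ell/b},\,n^{1/(bc+1)}\}.
\]
Its leaves are populated, and $M/L\to\infty$.
The $L$ leaves with frequencies nearest to $\sigma'(h)/\beta$ have $|\Gamma_v|\lesssim L/M$.
By Lemma~\ref{lem:event}(b), one of them satisfies
\[
\eta_v+e_v\gtrsim2^{-c\ell/2}+\sqrt{M/n}\gtrsim M^{-bc/2}.
\]
On the other hand, Eqs.~\eqref{eq:stat} and \eqref{eq:G} give $\eta_v+e_v\le2|\Gamma_vt_v|+Ct_v^2$ for every value of $t_v$. Since $bc>4$, we get
\[
|t_v|\gtrsim\min\{M^{1-bc/2}/L,\ M^{-bc/4}\}=M^{1-bc/2}/L .
\]
Also $s_v\lesssim M^{-bc/2}=o(|t_v|)$. So Eq.~\eqref{eq:leafrisk} yields
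\[
\cE\gtrsim\ell^{-3}L^{-2}M^{1-bc}\gtrsim n^{-(bc-1)/(bc+1)}(\ln n)^{-16},
\]
a contradiction.

\medskip\noindent\emph{Case $bc<b+3$.}
Let $\E_\cC$ denote expectation conditional on $x\in\cC$. By Eq.~\eqref{eq:risk}, $\E_\cC|f+5|\to0$.
Since $t_q=\frac12\E_\cC[(f+5)z_q]$, we have $\sup_q|t_q|\to0$. For the root $o=o_\ell$, it follows that $t_o\to0$.

\smallskip\emph{Step 1: for large $n$, some child of $o$ has $|t_v|>t_*$.}
Suppose not. Write $\delta_k=(nm_k)^{-1/2}$, and call the depth $k$ \emph{quiet} if $L\delta_k\le\Delta_k^{2-\zeta}$.
Depth $0$ is quiet for large $n$. If $k$ is quiet, then $\delta_k$ and $\delta_{k+1}=\delta_k\Delta_k^{-1/2}$ are at most $1/L$, so the nodes of both depths are populated.
We construct a descending path of nodes $v_k$ of depth $k$ with
\begin{equation}\label{eq:path}
|t_{v_k}|\le t_*,\qquad|\Gamma_{v_k}|\le\Delta_k,\qquad|h_{v_k}+5|\le\tfrac14+\sum_{j<k}\Delta_j^{1/2}\le\tfrac12 .
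\end{equation}
For $v_0$, take the child of $o$ whose frequency is nearest to $\sigma'(h+2t_o)/\beta$.

Suppose that $v=v_k$ has been found and that $k<\bar k$ is quiet.
Lemma~\ref{lem:jensen} gives $D_v\ge c_1\Delta_k\chi(t_u)$ for every child $u$ of $v$.
Eq.~\eqref{eq:fold} and Lemma~\ref{lem:event}(a) then give
\[
t_v^2+\Delta_k\chi(t_u)\le C\Delta_k^{2-\zeta}.
\]
As $\Delta_*$ is small, \emph{every} child has $|t_u|\le t_*$. Their common offset $h_u=h_v+2t_v$ satisfies the last condition in Eq.~\eqref{eq:path}, and
\[
|\sigma'(h_u)/\beta-\omega_v|\le C\Delta_k^{1-\zeta/2}\le\Delta_k^{1-\zeta}/6 .
\]
The frequencies of the children therefore extend at least $\Delta_k^{1-\zeta}/6$ to either side of $\sigma'(h_u)/\beta$. We take the nearest one as $v_{k+1}$.

If every depth is quiet, the path reaches a leaf. There Eq.~\eqref{eq:fold} gives $\Delta_{\bar k}^{2-2\zeta}\le C\Delta_{\bar k}^{2-\zeta}$, which is impossible because $\Delta_{\bar k}\to0$.

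Otherwise, let $k\ge1$ be the first depth that is not quiet.
From $m_k\asymp\ell^{-2}\Delta_k^{1/\kappa}$ we get $\Delta_k^{4+1/\kappa}\lesssim L^6/n$.
Thus $\Delta_k$ and $\Delta_{k-1}$ are bounded by a fixed negative power of $n$, and $L\Delta_k=o(\Delta_{k-1}^{1-\zeta})$.
So $v_{k-1}$ has $L$ consecutive children with $|\Gamma_u|\le L\Delta_k$.
By Lemma~\ref{lem:event}(b), one of them has $e_u\ge\delta_k>\Delta_k^{2-\zeta}/L$.
It also has $|t_u|\le t_*$, $D_u\ge0$ and $\eta_u\ge-C\Delta_k^2$.
Eq.~\eqref{eq:fold} now gives $\Delta_k^{-\zeta}\le CL^3$, which is impossible for large $n$. This proves Step 1.

\smallskip\emph{Step 2: one global feature cannot satisfy its equation.}
By Step 1 and Lemma~\ref{lem:jensen}, $D_o\ge c_1t_*^2\Delta_*^2/15$.
The other terms of Eq.~\eqref{eq:G} tend to zero for $v=o$, so $G_o\gtrsim1$.
For a global feature $q$ of level $\ell$, Eq.~\eqref{eq:stat} reads
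\begin{equation}\label{eq:global}
4P_n[(\sigma(f)-y)z_q]+4\ell^{-7}G_o=2\beta\omega_qt_q .
\end{equation}
Eq.~\eqref{eq:stat} also gives $|t_{q'}|\lesssim2^{L^2-\ell_{q'}}$ for every $q'$. Hence the levels above $3L^2$ change $f$ on $\cC$ by at most $1/n$.
Since $P[yz_q]=0$, Lemma~\ref{lem:event}(c) shows that the first term of Eq.~\eqref{eq:global} equals $\E_\cC[\sigma(f)z_q]+O(n^{-1/3})$.

On $\cC$, the function $\tilde f=f-t_qz_q$ is independent of $z_q$, and the first three moments of $z_q$ are $0$, $2$ and $2$.
Put $\bar w=\E_\cC\sigma'(f)$, which does not depend on $q$. Taylor's formula gives $\bar w=\E_\cC\sigma'(\tilde f)+O(t_q^2)$, and then
\[
\E_\cC[\sigma(f)z_q]=2\bar wt_q+\E_\cC[\sigma''(\tilde f)]\,t_q^2+O(|t_q|^3)=2\bar wt_q+(\sigma''(-5)+o(1))\,t_q^2,
\]
uniformly in $q$.
As $\bar w\to\sigma'(-5)$, we can choose $q$ of level $\ell$ with $|\bar w-\beta\omega_q|\le\ell^{-4}$. Eq.~\eqref{eq:global} then yields
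\[
4\ell^{-7}G_o\le2\ell^{-4}|t_q|-\tfrac12\sigma''(-5)\,t_q^2+O(n^{-1/3})\lesssim\ell^{-8}+n^{-1/3}.
\]
Since $\ell\to\infty$ and $\ell\le L^2$, this forces $G_o\le o(1)$, which contradicts $G_o\gtrsim1$.
So no accurate sequence exists.
\end{proof}

{\bf Remark:} On the line $bc=b+3$, the exponent in Theorem~\ref{thm:upper} is $(b+2)/(b+4)\ge5/7$. An arbitrarily small decrease of $c$ replaces this rate by inconsistency.
If $b<3$, no $c\in(1,2]$ guarantees a consistent stationary point.
Theorem~\ref{thm:ccicp} applies to all the problems constructed above.

\section{Conclusion}
\label{sec:conc}
Under the standard eigenvalue and source conditions, IKLR is guaranteed to have consistent stationary points exactly when $bc\ge b+3$, and their best worst-case exponent is then $(bc-1)/(bc+1)$.
A fixed number of CCICP steps attains the larger exponent $bc/(bc+1)$ on both sides of the threshold.
Stopping the outer loop thus has a statistical benefit that no tuning of $\lambda$ in the exact model can reproduce.

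The lower bounds use a kernel built for the purpose, and they concern the logistic risk rather than the classification error.
They do not decide whether the same failure occurs for the truncated $\ell_1$ and geodesic Gaussian kernels used in \cite{IKLR}.

\end{document}
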